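# The Exact Worst-Case Traffic of gLRU Relative to LRU in Large Caches with Poisson Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gLRU cache replacement policy of Friedlander and Aggarwal adds one chunk of a file per request, where LRU adds the whole file. It was designed for files of unequal sizes, and it outperforms LRU in their simulations. We determine how far this advantage extends for the traffic sent to the server. Requests are independent Poisson processes, files have at most $s$ chunks with $s$ fixed, and the catalog and the cache grow in proportion. In this limit, the supremum of the ratio of gLRU traffic to LRU traffic is exactly the root $\rho\ge1$ of
$$\rho-1/\rho+2\ln\rho=\ln\tfrac{s+1}{2},$$
which is $\ln s-2\ln\ln s+O(1)$. The lower bound extends to other schedules for adding chunks, including gLRU($d$). If size is independent of popularity, the worst ratio is still $(1+o(1))\ln s$. If in addition popularity is Zipf with exponent $\alpha>1$, it is $\Theta((\ln s)^{1-1/\alpha})$. In contrast, gLRU never loses to LRU in this limit when sizes are equal, decrease with popularity, or are independent of popularity and follow a discretized censored Pareto law of shape at least one.

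**Index Terms:** Caching, Least Recently Used, partial caching, lower bounds, characteristic time approximation.

## I. Introduction

A cache in a content delivery network reduces the amount of data fetched from a distant server. The usual baseline is the Least Recently Used (LRU) policy. It stores each requested file in full, so one request for a long video can displace many small files.

Friedlander and Aggarwal [1] proposed gLRU to avoid this effect. Files are cut into chunks of a common size, and each request adds only one more chunk to the cache. They gave a heuristic approximation of the steady state and a family gLRU($d$) of faster variants. In all 384 of their main simulations, with Zipf popularity and censored Pareto sizes, gLRU served a larger proportion of chunks from the cache than LRU did. They also found gains when size and popularity were positively or negatively correlated.

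This paper asks whether those findings can be strengthened to a guarantee. We assume independent Poisson requests and files of at most $s$ chunks, and we let the catalog and the cache grow in proportion. Table I gives the worst ratio of the server traffic of gLRU to that of LRU.

| Workloads | Worst ratio | Result |
|---|---|---|
| Any sizes and popularities | $\rho=\ln s-2\ln\ln s+O(1)$ | Theorem 1 |
| Size independent of popularity | $(1+o(1))\ln s$ | Theorem 3 |
| The same, Zipf with $\alpha>1$ | $\Theta((\ln s)^{1-1/\alpha})$ | Theorem 3 |
| The same, Zipf with $\alpha=1$ | $\Theta(\ln\ln s)$ | Theorem 3 |
| The same, Zipf with $\alpha<1$ | $\Theta(1)$ | Theorem 3 |
| Size constant or nonincreasing in popularity | at most 1 | Theorem 2 |
| Independent censored Pareto sizes, shape $\ge1$, rounded down | at most 1 | Theorem 2 |

*Table I. Traffic of gLRU divided by traffic of LRU, for Poisson requests in the large-catalog limit.*

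The last row supports the simulations of [1], and it holds for every popularity law. The first rows show that some assumption on sizes is necessary. Although gLRU was designed for unequal sizes, it is only with unequal sizes that it can lose in this limit.

Faster loading reduces our lower bound but does not remove it. For each fixed $d$, gLRU($d$) can lose a factor $(1-o(1))\ln s/(d+1)$. Doubling the increment at every request can still lose a factor $(1-o(1))\ln\ln s$. There is, however, a simple remedy. If every file is loaded in the same *number* of equal steps, the policy never loses to LRU in the limit, whatever the joint law of size and popularity. All of these statements concern the actual cache, and none assumes the approximation of [1].

Section II reviews earlier work and Section III gives the model. Section IV finds the exact worst case, and Section V studies restricted size distributions. Section VI gives numerical values and Section VII concludes. The Appendix proves the limit formulas that we use.

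## II. Related Work

**Analysis of LRU Caching:** The characteristic time method is due to Fagin [2] and was rediscovered by Che, Tung and Wang [3]. Its accuracy for LRU is analyzed in [2], [4], [5]. Gast and Van Houdt [6] connect such approximations for LRU variants to transient mean-field limits. The formula for gLRU is from [1], where it is checked by simulation. We need it in steady state, so we prove the required case as a lemma.

**Comparison of Policies:** For independent requests and equal sizes, LRU is at least as good as FIFO [7]. This fails for unequal sizes [8]. Within the characteristic time approximation, sufficiently selective admission approaches the optimal static cache for equal sizes [9]. Neglia et al. [10] use file-dependent admission probabilities to steer LRU toward chosen files. Our examples exploit a similar bias, which in gLRU is an unintended effect of file size. Carlsson and Eager [11] show that caching on the $M$th request, with a tuned timer, has competitive ratio $M+1$ against the offline optimum in an elastic cost model. Our elementary Proposition 1 is tight on the same kind of batched sequence.

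**Partial Caching of Video:** Wu, Yu and Wolf [12] proposed segments of doubling length. Balafoutis et al. [13] reported that replacement at the chunk level raises the byte hit ratio at the cost of slower convergence. Maggi et al. [14] study chunked LRU when viewers abandon videos. We know of no earlier sharp bound on the loss of gradual loading relative to LRU under Poisson requests.

## III. System Model and Problem Formulation

### A. System Parameters

There are $N$ files. File $i$ has $s_i\in\{1,\dots,s\}$ unit chunks and is requested according to a Poisson process of rate $q_i>0$. These processes are independent. The cache holds $C$ chunks, where $s\le C<\sum_i s_i$, and it is updated instantly. A request fetches all missing chunks of the file from the server.

A *workload* is a sequence of such systems with $N\to\infty$ and $s$ fixed, such that:

- the empirical law of $(q_i,s_i)$ converges weakly to the law of a pair $(Q,S)$ with values in $(0,\infty)\times\{1,\dots,s\}$;
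- $C/N\to c\in(0,\mathbb ES)$.

Zipf popularity with exponent $\alpha$ corresponds to $q_i=(N/i)^\alpha$, so that $\mathbb P(Q>q)=q^{-1/\alpha}$ for $q\ge1$.

### B. Cache Replacement Policies

LRU stores and evicts whole files. It holds a previously requested file $i$ exactly when $s_i$, plus the total size of the other files requested since the last request for $i$, is at most $C$.

An *incremental policy* is specified by positive integers $g_k(\sigma)$, for $1\le k,\sigma\le s$. Consider the $k$th request for a file of size $\sigma$ since the file was last entirely absent, with $k$ capped at $s$. The policy moves the file to the head of the cache and adds $g_k(\sigma)$ chunks, or all missing chunks if there are fewer. It then removes chunks from the tail, one at a time, until the contents fit.

The policy is *linear* if $g_k(\sigma)=g(\sigma)$ does not depend on $k$. Thus gLRU is the linear policy with $g\equiv1$. The policy gLRU($d$), for an integer $d\ge1$, has $g_k=k^d$. (We follow this formula from [1], under which gLRU itself corresponds to $d=0$.)

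Put $w_0=0$ and $w_k=w_k(\sigma)=\min\{\sigma,\,g_1(\sigma)+\dots+g_k(\sigma)\}$. Define
$$m(\sigma)=\frac1\sigma\sum_{k=0}^{\sigma-1}(\sigma-w_k)=\frac1\sigma\sum_{k=1}^{\sigma}k\,(w_k-w_{k-1}),\qquad m=\max_{\sigma\le s}m(\sigma).$$
Here $m(\sigma)$ is the number of requests needed to load a chunk, averaged over the chunks of the file. We call $m$ the *loading delay*. It is $(s+1)/2$ for gLRU, $\Theta(s^{1/(d+1)})$ for gLRU($d$), and $\Theta(\ln s)$ for $g_k=2^{k-1}$.

Requesting every file $s$ times, one file after another, leads from any state to the same full state. Hence an incremental policy has a unique steady state, and in that state the cache is full.

### C. Problem Formulation

Let $Y_i$ be the number of cached chunks of file $i$ in steady state. The *traffic* of a policy $\pi$ on a workload is
$$M_\pi=\liminf_{N\to\infty}\frac1N\sum_{i=1}^Nq_i\,\mathbb E(s_i-Y_i).$$
In each system, lower traffic means a higher proportion of chunks served from the cache, which is the metric $p_c$ of [1]. We seek
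$$\Gamma(\pi)=\sup_{\text{workloads}}M_\pi/M_{\rm LRU}.$$

## IV. Worst-Case Traffic Relative to LRU

### A. Characteristic Times for LRU and Linear Policies

We begin with a bound that needs no randomness.

**Proposition 1.** *Start from empty caches. On any request sequence, a linear policy fetches at most $m(s_i)$ times as many chunks of file $i$ as LRU does. This factor is attained.*

*Proof.* File $i$ loses a chunk only when it is at the tail and the contents exceed $C$. Its size plus the sizes of the more recent files then exceeds $C$, so its next request is an LRU miss.

Split the requests for $i$ into runs, each starting at an LRU miss. No chunk of $i$ is lost within a run. A run therefore costs at most $\sum_k(s_i-w_k)=m(s_i)s_i$, while LRU pays $s_i$. Equality holds when a new file is requested $s_i$ times in a row. ∎

For Poisson requests, define
$$f_\sigma(x)=\sum_{k=1}^{\sigma}(w_k-w_{k-1})\bigl[1-(1-e^{-x})^k\bigr].$$
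This function decreases strictly from $\sigma$ to $0$. Since $e^{-x}\le1-(1-e^{-x})^k\le ke^{-x}$, we have
$$\sigma e^{-x}\le f_\sigma(x)\le m\,\sigma e^{-x}.\tag{1}$$
Let $t$ and $T$ be the unique positive solutions of
$$\mathbb E[Se^{-Qt}]=\mathbb E f_S(QT)=\mathbb ES-c.\tag{2}$$
By (1), $T\ge t$. These are the characteristic times of [2], [4] and of [1], respectively.

**Lemma 1.** *On every workload, and for every linear policy $\pi$,*
$$M_{\rm LRU}=\mathbb E[QSe^{-Qt}],\qquad M_\pi=\mathbb E[Qf_S(QT)],$$
*and the lower limits defining these quantities are limits.*

The proof is in the Appendix.

### B. Challenges and Main Result

The factor $m$ in (1) is nearly attained when $x$ is large, so a comparison of individual files gives nothing better than $m$. The improvement comes from (2), which says that both policies leave out the same number of chunks. The space freed by incomplete files lengthens every file's stay in the cache, and this lowers the eviction probability of a popular file exponentially.

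A second difficulty is that Lemma 1 does not cover gLRU($d$). We therefore prove the lower bound without showing that the time to eviction concentrates.

For $m\ge1$, let $\rho(m)\ge1$ be the unique solution of
$$\rho-1/\rho+2\ln\rho=\ln m.\tag{3}$$
As $m\to\infty$, $\rho(m)=\ln m-2\ln\ln m+o(1)$.

**Theorem 1.** *Every incremental policy $\pi$ with loading delay $m$ has $\Gamma(\pi)\ge\rho(m)$, and workloads with at most two types of files suffice for this bound. If $\pi$ is linear, then $\Gamma(\pi)=\rho(m)$. In particular,*
$$\Gamma({\rm gLRU})=\rho\bigl(\tfrac{s+1}2\bigr).$$

### C. Proof of the Upper Bound

Write $\rho=\rho(m)$. We claim that
$$\delta(R-\rho)\le(\rho-1)(R-1)\qquad\text{whenever }\delta\ge0,\quad e^{-\delta}\le R\le me^{-\delta}.\tag{4}$$

If $R\le1$, then $1-R\le\delta$, so $(\rho-1)(1-R)\le\delta(\rho-R)$. If $1\le R\le\rho$, the left side of (4) is nonpositive and the right side is nonnegative.

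Suppose that $R>\rho$, which forces $m>1$ and $\rho>1$. Since $\delta\le\ln(m/R)$, it suffices to show that
$$\phi(R):=\ln R+\frac{(\rho-1)(R-1)}{R-\rho}\ge\ln m.$$
Differentiation gives
$$\phi'(R)=\frac{(R-1)(R-\rho^2)}{R(R-\rho)^2}.$$
The minimum on $(\rho,\infty)$ is therefore $\phi(\rho^2)=2\ln\rho+\rho-1/\rho=\ln m$. This proves (4).

Now let $\pi$ be linear, and put
$$W=Se^{-Qt},\qquad R=f_S(QT)/W,\qquad\delta=Q(T-t).$$
By (1), these satisfy the conditions of (4). By (2), $\mathbb E[W(R-1)]=0$. Multiply (4) by $W$, take expectations and use Lemma 1 to obtain
$$(T-t)(M_\pi-\rho M_{\rm LRU})\le0.$$
This proves the bound when $T>t$. If $T=t$, then $R\ge1$, so $R=1$ almost surely and $M_\pi=M_{\rm LRU}$. ∎

### D. Proof of the Lower Bound

Run an incremental policy in steady state on the whole time axis. Let $a_i(v)$ be the *age* of file $i$ at time $v$, meaning the time since its last request. Let $A(v)$ be the largest age among files with a chunk in the cache. We write "w.h.p." for "with probability tending to one as $N\to\infty$". Three properties will be used.

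- **(P1)** File $i$ has a chunk in the cache exactly when $a_i(v)\le A(v)$. The function $v-A(v)$ is nondecreasing.
- **(P2)** If $a_i(v)<A(v)$, then file $i$ has lost no chunk since its last request.
- **(P3)** For every $\tau<t$, we have $A(0)>\tau$ w.h.p.

The first two hold because every request leaves its file in the cache and evictions follow recency order. For the third, the cache is full, so $C\le\sum_is_i\mathbf 1\{a_i(0)\le A(0)\}$. On the other hand, $N^{-1}\sum_is_i\mathbf 1\{a_i(0)\le\tau\}$ converges in probability to $\mathbb E[S(1-e^{-Q\tau})]<c$.

*The workload.* If $m=1$, files of one chunk give the ratio $1=\rho(1)$. Otherwise choose $\sigma$ with $m(\sigma)=m$. Fix $t>0$ and $\varepsilon\in(0,1)$, and put $\nu=\rho\sigma e^{-t}/\varepsilon$. Take

- $n$ *videos*, each of size $\sigma$ and rate $1$;
- $\lfloor\nu n\rfloor$ *small files*, each of size $1$ and rate $\varepsilon$.

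Choose $C$ to be the total size of the catalog minus $\lfloor Un\rfloor$, where $U=\sigma e^{-t}+\nu e^{-\varepsilon t}$. The characteristic time of LRU is then $t$. We normalize traffic by $n$, which does not affect ratios. By Lemma 1,
$$M_{\rm LRU}=\sigma e^{-t}(1+\rho e^{-\varepsilon t}).\tag{5}$$

*The capacity constraint.* Let $nD_n$ be the expected number of missing video chunks under $\pi$. Define $T_n$ by $e^{-\varepsilon T_n}=\mathbb Ee^{-\varepsilon A(0)}$. By the Glivenko–Cantelli theorem, the fraction of small files with age above $x$ converges to $e^{-\varepsilon x}$ uniformly in $x$. Taking $x=A(0)$ and using (P1) gives
$$D_n+\nu e^{-\varepsilon T_n}=U+o(1).\tag{6}$$
The normalized traffic of $\pi$ is therefore
$$(1-\varepsilon)D_n+\varepsilon U+o(1).\tag{7}$$

*The cost of reloading.* We next show that
$$D_n\ge m\sigma(1-e^{-t})^\sigma e^{-T_n}-o(1).\tag{8}$$
A *gap* is the time between successive requests for one file. Call a request for a video a *restart* if it finds no chunk, the preceding gap exceeds $t$, and the next $\sigma$ gaps are at most $t$.

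A restart and the following $\sigma-1$ requests for that video fetch at least $\sum_{k<\sigma}(\sigma-w_k)=m\sigma$ chunks. The conditions on gaps make these groups disjoint. Videos have rate one, so their traffic is $nD_n$. Hence $nD_n$ is at least $m\sigma$ times the rate of restarts.

Fix $h>0$, and let $L=\inf\{x\ge0:A(h+x)<x\}$. By (P1),
$$\{L<x\}\subseteq\{A(h+x)<x\}\subseteq\{L\le x\},$$
so stationarity shows that $L$ has the law of $A(0)$. After time $h+L$, every file not requested since time $h$ is absent.

For fixed $x\ge0$, consider the videos that are requested in $(0,h]$, are not requested in $(h,h+x]$, and have $\sigma$ successive gaps of at most $t$ following their first request after $h$. Their fraction converges to
$$(1-e^{-h})\,e^{-x}\,(1-e^{-t})^\sigma.$$
The events decrease in $x$, so the convergence is again uniform in $x$. We may therefore substitute $x=\max(L,t)$. Each video counted then has a restart whose preceding request lies in $(0,h]$. Restarts and their preceding requests have the same stationary rate, so
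$$D_n\ge m\sigma\,\frac{1-e^{-h}}h\,(1-e^{-t})^\sigma\,\mathbb Ee^{-\max(L,t)}-o(1).$$
By (P3), the expectation is $\mathbb Ee^{-A(0)}-o(1)$. By Jensen's inequality, $\mathbb Ee^{-A(0)}\ge(\mathbb Ee^{-\varepsilon A(0)})^{1/\varepsilon}=e^{-T_n}$. Since $h$ is arbitrary, (8) follows.

*Combining the bounds.* Put $\delta=\rho-1/\rho$. By (3), $me^{-\delta}=\rho^2=1+\rho\delta$. Use (8) when $T_n\le t+\delta$, and use (6) otherwise. This gives
$$\liminf_n D_n\ge\sigma e^{-t}\min\Bigl\{\rho^2(1-e^{-t})^\sigma,\ 1+\rho e^{-\varepsilon t}\,\frac{1-e^{-\varepsilon\delta}}{\varepsilon}\Bigr\}.$$
Let $\varepsilon\to0$ and then $t\to\infty$. The minimum tends to $\rho^2$, and $\varepsilon U/(\sigma e^{-t})$ tends to $\rho$. From (5) and (7),
$$\Gamma(\pi)\ge\frac{\rho^2+\rho}{1+\rho}=\rho.\qquad∎$$

### E. Discussion

Under gLRU, the expected number of cached chunks of a file of size $s$ and rate $q$ is, in the limit,
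$$s-f_s(qT)=\sum_{k=1}^s(1-e^{-qT})^k\le e^{qT}.\tag{9}$$
Keeping a fixed fraction of this file thus requires $qT\ge\ln s-O(1)$. A file of one chunk needs only $qT$ of order one. The policy can therefore give space to small files in preference to videos that are requested much more often.

In [1], missing chunks enter a FIFO queue at the server. For every $s\ge2$, Theorem 1 gives a finite system in which gLRU has strictly more traffic than LRU. Choose the service rate between the two values. By Loynes's criterion [15], a queue with stationary ergodic input is stable at load below one, and its backlog diverges at load above one. Download times and stalls then have a stationary law under LRU and grow without bound under gLRU. So no finite ratio can be guaranteed for these two metrics.

## V. Effect of the File Size Distribution

### A. Workloads on Which Gradual Loading Never Loses

Call a size law *regular* if
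$$r_l=(l+1)\,\mathbb P(S=l\mid S\ge l)$$
is nondecreasing over the integers $l\ge1$ with $\mathbb P(S\ge l)>0$. A constant size is regular.

A censored Pareto size $S=\min(s,\lfloor P\rfloor)$ is also regular, where $\mathbb P(P\ge x)=\min\{1,(x_0/x)^a\}$ with $x_0\ge1$ and $a\ge1$. To see this, note that for $l<s$,
$$r_l\le\frac{1-(1-y)^a}{y},\qquad y=\frac1{l+1}.$$
Equality holds for $l\ge x_0$, and $r_l=0$ for $l+1\le x_0$. The right side is nondecreasing in $l$, because its numerator is concave in $y$ and vanishes at zero. Finally, $r_s=s+1$ exceeds all earlier terms. The simulations in [1] use shape $a=2$.

**Lemma 2.** *For gLRU and a regular size law, let $F(x)=\mathbb Ef_S(x)/\mathbb ES$. Then $-\ln F(x)/x$ is nondecreasing on $(0,\infty)$.*

*Proof.* Put $p=1-e^{-x}$, $\beta_j=\mathbb P(S\ge j)$ and $B_j=\sum_{l\ge j}\beta_l$. All sums run over indices with $\beta_j>0$. We have
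$$\mathbb Ef_S(x)=\sum_j\beta_j(1-p^j)=(1-p)\sum_jB_jp^{j-1},$$
and hence
$$-\frac{F'(x)}{F(x)}=\frac{\sum_jj\beta_jp^{j-1}}{\sum_jB_jp^{j-1}}.\tag{10}$$
Telescoping gives $j\beta_j=\sum_{l\ge j}\beta_l(r_l-1)$. Thus $j\beta_j/B_j$ is a weighted average of the tail of a nondecreasing sequence, and it is nondecreasing in $j$.

The ratio (10) is the mean of $j\beta_j/B_j$ under weights proportional to $B_jp^{j-1}$. Its derivative in $\ln p$ is the covariance of $j\beta_j/B_j$ with $j$, which is nonnegative. So $-\ln F$ is convex. It vanishes at zero, and the lemma follows. ∎

**Theorem 2.** *We have $M_\pi\le M_{\rm LRU}$ on every workload of the following kinds.*

*(a) The policy is gLRU, and $S$ is a nonincreasing function of $Q$.*

*(b) The policy is gLRU, and $S$ is regular and independent of $Q$.*

*(c) All sizes are multiples of an integer $b$, and the policy is linear with $g(\sigma)=\sigma/b$. The joint law of $(Q,S)$ is otherwise arbitrary.*

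*Proof.* We use the single-crossing argument familiar from reliability theory [16]. Let
$$F_q(x)=\frac{\mathbb E[f_S(x)\mid Q=q]}{\mathbb E[S\mid Q=q]}.$$
In (b), $F_q$ is the function of Lemma 2. In (c), it is that function for the constant size $b$. In (a), it is that function for a constant size depending on $q$. It is then nonincreasing in $q$, because $f_\sigma(x)/\sigma=\sigma^{-1}\sum_{k\le\sigma}(1-p^k)$ increases with $\sigma$.

In all three cases, $-\ln F_q(qT)/q$ is nondecreasing in $q$. Comparing it with the constant $t$ shows that
$$G(q)=\mathbb E[S\mid Q=q]\,\bigl(F_q(qT)-e^{-qt}\bigr)$$
changes sign at most once, from positive to negative. By (2), $\mathbb EG(Q)=0$. There is therefore a finite $q_*$ with $(Q-q_*)G(Q)\le0$ almost surely. By Lemma 1,
$$M_\pi-M_{\rm LRU}=\mathbb E[(Q-q_*)G(Q)]\le0.\qquad∎$$

### B. Independent Sizes and Zipf Popularity

Regularity cannot be dropped from Theorem 2(b), even under Zipf popularity.

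**Theorem 3.** *Consider workloads in which $S$ and $Q$ are independent, and let $s\to\infty$.*

*(a) The supremum of $M_{\rm gLRU}/M_{\rm LRU}$ is $(1+o(1))\ln s$.*

*(b) Fix a Zipf exponent $\alpha>0$. The supremum over size laws and cache sizes is $\Theta(1)$ for $\alpha<1$, $\Theta(\ln\ln s)$ for $\alpha=1$, and $\Theta((\ln s)^{1-1/\alpha})$ for $\alpha>1$. The constants depend only on $\alpha$.*

*Proof.* Put $F=\mathbb Ef_S/\mathbb ES$. By (2) and Lemma 1,
$$\mathbb EF(QT)=\mathbb Ee^{-Qt},\qquad\frac{M_{\rm gLRU}}{M_{\rm LRU}}=\frac{\mathbb E[QF(QT)]}{\mathbb E[Qe^{-Qt}]}.$$
For the lower bounds, use sizes $1$ and $s$, with a fraction $\eta$ of all chunks belonging to files of size $s$. By (9),
$$\eta(1-e^x/s)\le F(x)\le\eta+(1-\eta)e^{-x}.\tag{11}$$

(a) Theorem 1 gives the upper bound. For the lower bound, fix $\eta\in(0,1/4)$ and put
$$x=(1-\eta)\ln s,\qquad u=F(x)-e^{-\eta x},\qquad v=e^{-\eta^2}-F(\eta).$$
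By (11), both $F(x)$ and $u$ tend to $\eta$. Also,
$$v\ge(1-\eta)(1-e^{-\eta})-\eta^2\ge\eta(1-3\eta).$$
Let $Q$ take the values $\eta$ and $x$ with probabilities proportional to $u$ and $v$. Then $\mathbb EF(Q)=\mathbb Ee^{-\eta Q}$, so a suitable cache size gives $t=\eta$ and $T=1$. The ratio is at least
$$\frac{vxF(x)}{u\eta+vxe^{-\eta x}}\ge(1-o(1))(1-3\eta)(1-\eta)\ln s.$$
Now let $\eta\to0$.

(b) Put $\psi(y)=\int_1^yq^{-1/\alpha}\,dq$ and $\ell=2+\ln s$. The three stated orders are those of $\psi(\ell)$. Note that $\mathbb E[Q\varphi(Q)]=\alpha^{-1}\int_1^\infty q^{-1/\alpha}\varphi(q)\,dq$ for nonnegative $\varphi$.

For the lower bound, take $\eta=1/2$ and $c=\mathbb ES/4$. Then $t$ depends only on $\alpha$. The right side of (11) gives $\mathbb E(1-e^{-QT})\le1/2$, so $T\le T_0$ for some $T_0$ depending only on $\alpha$. The left side gives $F(x)\ge1/4$ for $x\le\ln(s/2)$. For large $s$, therefore,
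$$\mathbb E[QF(QT)]\ge\frac1{4\alpha}\,\psi\bigl(\ln(s/2)/T_0\bigr),$$
which has the order of $\psi(\ell)$.

For the upper bound, (1) and $T\ge t$ give $F(qT)\le\min(1,se^{-qt})$. Suppose first that $t\le1$. Substitute $x=qt$ and put $I=\int_t^1x^{-1/\alpha}dx$. The ratio is at most
$$\frac{\int_t^\infty x^{-1/\alpha}\min(1,se^{-x})\,dx}{\int_t^\infty x^{-1/\alpha}e^{-x}\,dx}\le\frac{I+\psi(\ell)+1}{e^{-2}(I+\psi(2))}=O(\psi(\ell)).$$

Suppose instead that $t>1$. Put $y=\mathbb EF(QT)=\mathbb Ee^{-Qt}$ and $\kappa=\mathbb P(Q\le2)$. By monotonicity, $F(2T)$ and $e^{-2t}$ are both at most $y/\kappa$. So for $q\ge2$,
$$F(qT)\le(y/\kappa)\min(1,se^{-(q-2)}).$$
It follows that $\mathbb E[QF(QT)]\le2y+y(\psi(\ell)+1)/(\alpha\kappa)$. Since $Q\ge1$, the denominator $\mathbb E[Qe^{-Qt}]$ is at least $y$. The ratio is again $O(\psi(\ell))$. ∎

## VI. Numerical Evaluation of the Bounds

The numbers in this section come from evaluating the formulas above, not from simulation. Table II compares Theorem 1 with Proposition 1. The sizes $600$ and $3600$ correspond to ten minutes and one hour of video in one-second chunks, the mean and maximum lengths used in [1].

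| Maximum size $s$ | 2 | 30 | 600 | 3600 |
|---|---|---|---|---|
| Arbitrary request sequences | 1.5 | 15.5 | 300.5 | 1800.5 |
| Poisson requests, large catalog | 1.11 | 1.94 | 3.49 | 4.64 |

*Table II. Worst ratio of gLRU traffic to LRU traffic.*

The proof of Theorem 1 lets $t\to\infty$, but most of the loss already appears at ordinary hit ratios. Take videos of 600 chunks and rate one, together with small files whose rate tends to zero. Choose the number of small files and the capacity so that $t=3$ and $T=6$.

The missing fraction of video chunks is $e^{-3}\approx0.050$ under LRU and $f_{600}(6)/600\approx0.481$ under gLRU. By (2), the demand for small files is $(0.481-0.050)/3\approx0.144$ times the demand for video chunks. LRU then serves about 83% of requested chunks from the cache, while gLRU serves about 45%. The traffic ratio is about $3.23$, close to the supremum $3.49$.

## VII. Conclusions and Future Work

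For Poisson requests and bounded file sizes in the large-catalog limit, the worst ratio of gLRU traffic to LRU traffic is exactly $\rho((s+1)/2)$. The loss arises because files of different sizes need different numbers of requests to load. Loading every file in the same number of equal steps removes it.

Two questions remain open. For nonlinear schedules such as gLRU($d$), we proved only the lower bound $\rho(m)$. For finite catalogs, our only upper bound is the factor $m$ of Proposition 1, and we do not know whether $O(\ln s)$ holds for gLRU in every finite Poisson system.

## Appendix: Proof of Lemma 1

We repeatedly use the following law of large numbers. An average over files of uniformly bounded functions of their individual request processes differs from its mean by $o_P(1)$, a term tending to zero in probability.

### A. LRU and Very Popular Files

Let
$$\theta_i=\inf\Bigl\{a:\sum_{j\ne i}s_j\mathbf 1\{a_j(0)\le a\}>C-s_i\Bigr\}.$$
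This variable is independent of $a_i(0)$, and LRU lacks file $i$ exactly when $a_i(0)>\theta_i$. The LRU traffic of the file is therefore
$$s_i\,\mathbb E[q_ie^{-q_i\theta_i}]\le s\,\mathbb E[1/\theta_i].$$

Choose $q_0$ so that, for large $N$, the files of rate above $q_0$ have total size at most $cN/2$. Then $\theta_i\le a$ requires at least $cN/(3s)$ of the remaining files to have age at most $a$. Each does so independently with probability at most $q_0a$. Markov's inequality for the number of pairs of such files gives $\mathbb P(\theta_i\le a)\le Ka^2$, with $K$ independent of $i$ and of large $N$.

Thus the LRU traffic of each file is bounded by a constant. Applying Proposition 1 to long-run averages gives the same conclusion for a linear policy. Files of rate above a cutoff therefore contribute an amount to either traffic that vanishes as the cutoff grows.

The law of large numbers gives $\max_i|\theta_i-t|\to0$ in probability. This proves the formula for LRU.

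### B. Comparison with a Timer

Fix a linear policy and a number $\tau>0$. Looking backward from time $v$, list the gaps of file $i$, counting its current age as the first gap. Let $k$ be the number of initial gaps in this list that are at most $\tau$, capped at $s$. Put $Y_i^\tau(v)=w_k(s_i)$.

This process drops to zero when the age passes $\tau$. At a request for $i$, both $Y_i^\tau$ and $Y_i$ undergo the same map $y\mapsto\min(s_i,y+g(s_i))$. The gaps are independent exponentials, so
$$\mathbb E(s_i-Y_i^\tau)=f_{s_i}(q_i\tau).$$

Call $x$ *safe* if $A(0)>x$ w.h.p. From now on, let $\tau$ be the smaller of $T$ and the supremum of the safe values. By (P3), $\tau\ge t>0$.

For $0<\tau'<\tau$, we have $A>\tau'$ throughout any fixed bounded interval w.h.p. To see this, apply a larger safe value on a fine finite grid and use the monotonicity of $v-A(v)$. By (P2), it follows that w.h.p. $Y_i(0)\ge Y_i^{\tau'}(0)$ for all $i$. Letting $\tau'\uparrow\tau$ and using continuity of $\mathbb Ef_S(Q\tau')$, we obtain $N^{-1}\sum_i(Y_i^\tau-Y_i)^+=o_P(1)$.

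Define the excess $e_i=(Y_i-Y_i^\tau)^+$. Since the cache is full, for each fixed $v$,
$$\frac1N\sum_ie_i(v)=\gamma+o_P(1),\qquad\gamma=\mathbb Ef_S(Q\tau)-\mathbb Ef_S(QT).\tag{12}$$
If $\tau=T$, then $N^{-1}\sum_i\mathbb E|Y_i-Y_i^T|\to0$. Together with Part A, this proves the lemma.

Suppose instead that $\tau<T$, so that $\gamma>0$. We will find a safe value above $\tau$, which is a contradiction. Call a file *old* if its age exceeds $\tau$, and put
$$Z(v)=\frac1N\sum_{i\text{ old at }v}Y_i(v).$$

### C. Old Files Occupy Space at Some Time

If $e_i(0)>0$, then the number $k$ above is less than $s$, and the $(k+1)$th gap exceeds $\tau$. The file had a chunk in the cache throughout that gap, since otherwise $Y_i(0)\le w_k$. It was therefore both old and cached during the part of the gap after its first $\tau$ time units. This part ends in $[-s\tau,0]$.

Take a finite grid $V\subset(-\infty,0]$ of mesh $h$ that contains $0$ and covers $[-s\tau-h,0]$. The part just described can miss $V$ only if one of the first $s$ gaps has length in $(\tau,\tau+h]$. This has probability at most $sq_ihe^{-q_i\tau}\le sh/\tau$.

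By (12), at least $(\gamma-o_P(1))N/s$ files have positive excess. Choosing $h=\gamma\tau/(4s^2)$ gives
$$\sum_{v\in V}Z(v)\ge\frac{\gamma}{2s}\qquad\text{w.h.p.}\tag{13}$$

### D. This Space Cannot Vanish in Bounded Time

Fix $v$ and a new step $h<\tau$. Call a file *exceptional* if, within $[v,v+h]$, its age passes $\tau$ and it is then requested. This requires a request in an interval of length $h$, followed by a gap of length in $[\tau,\tau+h]$. The probability is at most $q_i^2h^2e^{-q_i\tau}\le h^2/\tau^2$.

Neither requests nor evictions increase $e_i$. So a file that is neither exceptional nor old at $v+h$ satisfies $e_i(v+h)\le e_i(v)$. Old files have $e_i=Y_i$.

Let $J$ be the set of files that are old at $v$ and are not requested in $(v,v+h]$. These files are still old at $v+h$. If $X$ is the number of exceptional files, then
$$\sum_ie_i(v+h)\le NZ(v+h)+\sum_ie_i(v)-\sum_{i\in J}Y_i(v)+sX.$$
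Apply (12) at both times. Given the past at time $v$, an old file belongs to $J$ independently with probability $e^{-q_ih}$. Chebyshev's inequality therefore yields
$$Z(v+h)\ge\frac1N\sum_{i\text{ old at }v}Y_i(v)e^{-q_ih}-\frac{sh^2}{\tau^2}-o_P(1).$$

Fix a cutoff $\bar q$. For $q_i>\bar q$,
$$\mathbb P(i\text{ is old})\,(1-e^{-q_ih})\le hq_ie^{-q_i\tau}\le(h/\tau)e^{-\bar q\tau/2}.$$
Treating these files separately gives
$$Z(v+h)\ge e^{-\bar qh}Z(v)-\frac{sh}\tau e^{-\bar q\tau/2}-\frac{sh^2}{\tau^2}-o_P(1).$$
For fixed $u\in(0,\tau/4]$, divide $[v,v+u]$ into a sufficiently large fixed number of equal steps and iterate. Then
$$Z(v+u)\ge e^{-\bar q\tau/4}Z(v)-se^{-\bar q\tau/2}\qquad\text{w.h.p.}$$
Given $z\in(0,s]$, choose $\bar q$ with $e^{-\bar q\tau/4}=z/(2s)$. Outside an event of vanishing probability, $Z(v)\ge z$ then implies $Z(v+u)\ge z^2/(4s)$.

Starting from each point of $V$, finitely many such steps reach time zero. By (13), there is thus a constant $z_0>0$ with $Z(0)\ge z_0$ w.h.p.

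Finally, a file has age in $(\tau,\tau+\eta]$ with probability at most $\eta/\tau$. For $\eta=z_0\tau/(2s)$, these files contribute at most $z_0/2+o_P(1)$ to $Z(0)$. So w.h.p. some cached file has age above $\tau+\eta$. This makes $\tau+\eta$ safe, which is the required contradiction. ∎

## References

[1] E. Friedlander and V. Aggarwal, "Generalization of LRU cache replacement policy with applications to video streaming," arXiv:1806.10853, 2018.

[2] R. Fagin, "Asymptotic miss ratios over independent references," *J. Comput. Syst. Sci.*, vol. 14, no. 2, 1977.

[3] H. Che, Y. Tung, and Z. Wang, "Hierarchical Web caching systems: Modeling, design and experimental results," *IEEE J. Sel. Areas Commun.*, vol. 20, no. 7, 2002.

[4] C. Fricker, P. Robert, and J. Roberts, "A versatile and accurate approximation for LRU cache performance," arXiv:1202.3974, 2012.

[5] B. Jiang, P. Nain, and D. Towsley, "On the convergence of the TTL approximation for an LRU cache under independent stationary request processes," arXiv:1707.06204, 2017.

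[6] N. Gast and B. Van Houdt, "TTL approximations of the cache replacement algorithms LRU(m) and h-LRU," *Performance Evaluation*, vol. 117, 2017.

[7] J. van den Berg and A. Gandolfi, "LRU is better than FIFO under the independent reference model," *J. Appl. Probab.*, vol. 29, 1992.

[8] G. Hasslinger, M. Okhovatzadeh, K. Ntougias, F. Hasslinger, and O. Hohlfeld, "An overview of analysis methods and evaluation results for caching strategies," arXiv:2308.02875, 2023.

[9] M. Garetto, E. Leonardi, and V. Martina, "A unified approach to the performance analysis of caching systems," *ACM Trans. Model. Perform. Eval. Comput. Syst.*, vol. 1, no. 3, 2016.

[10] G. Neglia, D. Carra, M. Feng, V. Janardhan, P. Michiardi, and D. Tsigkari, "Access-time-aware cache algorithms," *ACM Trans. Model. Perform. Eval. Comput. Syst.*, vol. 2, no. 4, 2017.

[11] N. Carlsson and D. Eager, "Worst-case bounds and optimized cache on Mth request cache insertion policies under elastic conditions," arXiv:1812.07264, 2018.

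[12] K.-L. Wu, P. S. Yu, and J. L. Wolf, "Segment-based proxy caching of multimedia streams," in *Proc. WWW*, 2001.

[13] E. Balafoutis, A. Panagakis, N. Laoutaris, and I. Stavrakakis, "The impact of replacement granularity on video caching," in *Proc. IFIP Networking*, 2002.

[14] L. Maggi, L. Gkatzikis, G. Paschos, and J. Leguay, "Adapting caching to audience retention rate: Which video chunk to store?" arXiv:1512.03274, 2015.

[15] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proc. Cambridge Philos. Soc.*, vol. 58, 1962.

[16] R. E. Barlow and F. Proschan, *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston, 1975.
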